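# A Short Proof of Exact Recovery in the Hard Regime of Planted Clustering

Claude

*Autonomous unpublished manuscript*

## Abstract

In planted clustering, a random graph on $n$ nodes hides $r$ disjoint clusters of size $K$. Edges appear with probability $p$ inside a cluster and with probability $q\neq p$ elsewhere. Chen and Xu showed that the Maximum Likelihood Estimator (MLE) recovers all clusters with high probability once $(p-q)^2K\ge c\max\{p(1-q),q(1-p)\}\log n$, however fast $r$ grows and even if some nodes lie in no cluster. We give a short, self-contained proof of this theorem, with $c=40$ and failure probability at most $2/n$. Earlier arguments match the clusters of a competing solution to the true ones and count the solutions at each distance from the truth. We remove both steps: the union bound is dominated by a product over clusters, so it suffices to count single sets of $K$ nodes. For $p>q$ and $K\ge2$, the same count also proves the later Kullback–Leibler form of the theorem.

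## 1 Introduction

We study the model of Chen and Xu [1, 2]. Its parameters are positive integers $n,r,K$ with $n\ge 2$ and $rK\le n$, and distinct probabilities $p,q\in[0,1]$.

**Definition 1 (Planted Clustering).** Fix disjoint sets $C_1^*,\dots,C_r^*$ of $K$ nodes each, out of $n$ nodes. These are the *true clusters*, and the other $n-rK$ nodes are *isolated*. A pair of distinct nodes is *true* if it lies inside a true cluster, and *false* otherwise. Independently, each true pair becomes an edge with probability $p$ and each false pair with probability $q$. The task is to determine the unordered family of true clusters from the graph.

### 1.1 The Hard Regime

Chen and Xu divide the parameter space into impossible, hard, easy and simple regimes. Their central result, [1, Theorem 2], concerns the hard regime. It gives a recovery guarantee for the MLE with no restriction on the number of clusters, and it is the benchmark against which they measure polynomial-time algorithms. We reprove this theorem in full, as Theorem 1 below. We do not revisit the other three regimes.

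A Chernoff bound shows that one fixed competitor is unlikely to beat the truth. The difficulty is to sum this bound over all competitors, which may split and merge the true clusters and absorb isolated nodes. Our proof rests on two observations.

- **The sum is dominated by a product.** The Chernoff bound has one factor for each cluster of the competitor. If we drop the requirement that these clusters be disjoint, the sum is at most $(1+W)^r-1$, where $W$ is a sum over single sets of size $K$.
- **Single sets are easy to count.** Suppose the false pairs inside a $K$-set form a graph of minimum degree $s$. Then the set contains at least $Ks/2$ false pairs, and it can be described by naming at most $2s+1$ nodes. So $W$ is bounded by a geometric series.

### 1.2 Related Work

**Counting clusterings.** The closest work is the full version [2] of [1]. Its proof sorts competitors by the number of true pairs they miss. A combinatorial lemma then bounds the size of each class, by pairing clusters with large overlap and counting the misclassified nodes. Liang, Ke and Honorio [3] follow the same plan for hypergraphs, and also rely on a lemma that counts the clusterings at a given distance.

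**Aligning labels.** For block models without isolated nodes, Zhang and Zhou [4] and Jog and Loh [5] sort competitors by their Hamming distance from the truth under the best permutation of labels. They must then convert misclassified nodes into misclassified pairs, as in [4, Lemma 5.3]. Meilă [6] studies such comparisons between distances in general. For balanced partitions the conversion can be shortened with Birkhoff's theorem on doubly stochastic matrices; compare the overlap inequality in [7]. Our proof needs no conversion, because it never chooses a best permutation or defines a misclassified node.

**Borrowed ideas.** Our bound for one competitor is the classical Chernoff–Bhattacharyya bound, used in this setting in [4, 5]. Counting $K$-sets by their overlap with the truth is standard for $r=1$; see [8]. Dropping a disjointness constraint to obtain a product is a familiar device for polymer models in statistical mechanics [9]. What we add is the use of this device to reduce an arbitrary number of clusters to a count of single sets.

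### 1.3 Preliminaries

A *clustering* is a family of $r$ disjoint $K$-sets of nodes. We identify it with the matrix $Y\in\{0,1\}^{n\times n}$ that has $Y_{ij}=1$ exactly when one of its sets contains both $i$ and $j$. Write $\mathcal Y$ for the set of clusterings, $Y^*$ for the true clustering, and $A$ for the adjacency matrix. Logarithms are natural.

A *false set* is a $K$-set of nodes that is not a true cluster. For any $K$-set $C$, let
$$b(C)=\text{the number of false pairs contained in }C.$$

## 2 The Hard Regime and Maximum Likelihood

For $p,q\in(0,1)$, the log-likelihood of $Y$ is an affine function of $\sum_{i<j}A_{ij}Y_{ij}$. Its slope $\log\frac{p(1-q)}{q(1-p)}$ has the sign of $p-q$. This gives the following estimator, which we use for all $p\ne q$. It is displayed in [1] with the sign for $p>q$.

**Algorithm 1 Maximum Likelihood Estimator**
$$\hat Y=\arg\max_{Y\in\mathcal Y}\ \operatorname{sign}(p-q)\sum_{i<j}A_{ij}Y_{ij}.\tag{1}$$

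**Theorem 1.** *Let $p\neq q$ and $\gamma\ge1$. If*
$$(p-q)^2K\ \ge\ 8(\gamma+4)\max\{p(1-q),\,q(1-p)\}\log n,\tag{2}$$
*then $Y^*$ is the only maximizer in (1) with probability at least $1-2n^{-\gamma}$.*

Taking $\gamma=1$ gives [1, Theorem 2] with the constant $40$. The theorem covers every $r\le n/K$, both signs of $p-q$, and the boundary values $0$ and $1$. Table 1 lists three special cases.

**Table 1:** Conditions under which the MLE succeeds with probability at least $1-2/n$.

| Planted Partition ($p>q$) | Planted Coloring ($p=0$) | Planted $r$-Clique ($p=1$) |
|---|---|---|
| $\dfrac{(p-q)^2}{p(1-q)}\ge\dfrac{40\log n}{K}$ | $q\ge\dfrac{40\log n}{K}$ | $K\ge\dfrac{40\log n}{1-q}$ |

**The Kullback–Leibler form.** The full version [2] refines the recovery condition using the divergence $D(u\|v)=u\log\frac uv+(1-u)\log\frac{1-u}{1-v}\in[0,\infty]$. Our count gives this refinement as well.

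**Theorem 2.** *Let $p>q$, $K\ge2$ and $\lambda\ge1$. If*
$$K\,D(p\|q)\ge96\log n\qquad\text{and}\qquad K\,D(q\|p)\ge48\log(\lambda rK),\tag{3}$$
*then $Y^*$ is the only maximizer in (1) with probability at least $1-2n^{-1}-2(\lambda rK)^{-1}$.*

For example, with $p=1$ and $q=n^{-1/2}$, condition (3) allows cliques of constant size, which (2) does not.

## 3 Proofs

Section 3.1 contains the entire proof of Theorem 1. Section 3.2 is needed only for Theorem 2.

### 3.1 Proof of Theorem 1

**Lemma 1.** *Let $K\ge2$, $a\ge3$ and $0\le x\le n^{-2a/K}$. Then*
$$W(x):=\sum_{C\text{ false}}x^{b(C)}\ \le\ 2n^{3-a}.$$

*Proof.* Let $T(v)$ be the true cluster containing $v$, or $\{v\}$ if $v$ is isolated. For a false set $C$, put
$$s=\min_{v\in C}|C\setminus T(v)|.$$
Then $s\ge1$, since $C\subseteq T(v)$ would make $C$ a true cluster. Counting each false pair from both ends gives
$$2b(C)=\sum_{v\in C}|C\setminus T(v)|\ge Ks.$$
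Let $v$ attain the minimum. Then $C$ is obtained from $T(v)$ by adding $s$ nodes and deleting $s$ nodes, or deleting none if $v$ is isolated. So at most $n\cdot n^s\cdot n^s$ false sets have a given value of $s$, and
$$W(x)\le\sum_{s\ge1}n^{2s+1}n^{-as}=\frac{n^{3-a}}{1-n^{2-a}}\le2n^{3-a}.\qquad\square$$

We now prove the theorem. Complementing the graph replaces $(p,q)$ by $(1-p,1-q)$ and changes neither (2) nor the maximizers in (1). So assume $p>q$, and put
$$\alpha=p(1-q),\qquad \beta=q(1-p),\qquad\text{so that}\quad \alpha-\beta=p-q.$$
Since $(p-q)^2\le\alpha$, condition (2) forces $K\ge2$, and hence $r\le n/2$.

**One competitor.** Let $Y\ne Y^*$ have clusters $C_1,\dots,C_r$. Together they contain $d=\sum_m b(C_m)$ false pairs. Every clustering contains $r\binom K2$ pairs, so $Y$ also misses exactly $d$ true pairs. Let $G$ count the edges among the false pairs gained, and $L$ the edges among the true pairs lost. Then
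$$\sum_{i<j}A_{ij}(Y_{ij}-Y^*_{ij})=G-L,\tag{4}$$
where $G\sim\mathrm{Bin}(d,q)$ and $L\sim\mathrm{Bin}(d,p)$ are independent. For $z\ge1$, Markov's inequality gives
$$\mathbb P(G\ge L)\le\mathbb E\,z^{G-L}=(1-\alpha-\beta+\beta z+\alpha/z)^d.$$
Take $z=\sqrt{\alpha/\beta}$, or let $z\to\infty$ if $\beta=0$. We obtain
$$\mathbb P(G\ge L)\le\rho^{d}=\prod_{m=1}^r\rho^{\,b(C_m)},\qquad \rho:=1-(\sqrt\alpha-\sqrt\beta)^2,\tag{5}$$
with the convention $0^0=1$. By (2),
$$\rho=1-\frac{(p-q)^2}{(\sqrt\alpha+\sqrt\beta)^2}\le\exp\Big(-\frac{(p-q)^2}{4\alpha}\Big)\le n^{-2(\gamma+4)/K}.$$
Lemma 1 with $a=\gamma+4$ therefore gives $rW(\rho)\le n^{-\gamma}$.

**All competitors.** Write each clustering as a list $(C_1,\dots,C_r)$ as follows. If $C_m^*$ is one of its clusters, put it in position $m$. Put the false clusters in the remaining positions in any order. Distinct clusterings give distinct lists, and position $m$ always holds either $C_m^*$ or a false set.

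Sum the product in (5) over *all* lists with this last property, whether or not their entries are disjoint. The positions now vary freely, and each contributes a factor $1+W(\rho)$. The list of $Y^*$ has weight $1$. Hence, by the union bound,
$$\mathbb P(\text{some }Y\neq Y^*\text{ ties or beats }Y^*)\le\big(1+W(\rho)\big)^r-1\le e^{n^{-\gamma}}-1\le2n^{-\gamma}.\qquad\blacksquare$$

### 3.2 Proof of Theorem 2

As in [2], we compare $G$ and $L$ separately with the midpoint density $\tau=(p+q)/2$. Here the union bounds run only over single sets. We use the standard Chernoff bounds, valid for $N\ge1$:
$$\mathbb P\big(\mathrm{Bin}(N,q)\ge\tau N\big)\le e^{-ND(\tau\|q)},\qquad \mathbb P\big(\mathrm{Bin}(N,p)\le\tau N\big)\le e^{-ND(\tau\|p)}.\tag{6}$$
We also need a comparison of divergences, a version of which is used in [2].

**Lemma 2.** *For distinct $u,v\in[0,1]$, we have $D\big(\frac{u+v}2\,\big\|\,v\big)\ge\frac1{12}D(u\|v)$.*

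*Proof.* If $v\in\{0,1\}$, both sides are infinite. Otherwise put $w(t)=v+t(u-v)$ and $f(t)=D(w(t)\|v)$. Then $f(0)=f'(0)=0$, and $f''=(u-v)^2/g$ on $[0,1)$, where $g=w(1-w)$.

The function $g$ is concave with $g(1)\ge0$, so $g(t)/(1-t)$ is nondecreasing. Hence $h(t)=(1-t)f''(t)$ is positive and nonincreasing. Taylor's formula with integral remainder gives
$$f(\tfrac12)=\int_0^{1/2}\frac{\frac12-t}{1-t}\,h(t)\,dt\ \ge\ \frac13\int_0^{1/4}h(t)\,dt\ \ge\ \frac1{12}\int_0^1h(t)\,dt=\frac{f(1)}{12}.\qquad\square$$

By (3) and Lemma 2,
$$KD(\tau\|q)\ge8\log n,\qquad KD(\tau\|p)\ge2\log(\lambda rK).$$
Consider two properties of the graph.

1. Every false set $C$ has fewer than $\tau\,b(C)$ edges among its false pairs.
2. For every $m$ and every $S\subseteq C_m^*$, at least $\tau|S|(K-|S|)$ edges join $S$ to $C_m^*\setminus S$.

By (6) and Lemma 1 with $a=4$, the first property fails with probability at most $W(e^{-D(\tau\|q)})\le2/n$.

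For the second property, it suffices by symmetry to consider $1\le|S|=s\le K/2$, where $s(K-s)\ge sK/2$. By (6), it fails with probability at most
$$r\sum_{s\ge1}K^s(\lambda rK)^{-2s\cdot\frac12\kappa},\qquad\text{where }\ \kappa:=\frac{KD(\tau\|p)}{2\log(\lambda rK)}.$$
Here we use the full strength of (3): Lemma 2 gives $KD(\tau\|p)\ge\frac{48}{12}\log(\lambda rK)$, so $\kappa\ge2$. Since $\lambda rK\ge2$, the failure probability is at most
$$\sum_{s\ge1}(rK)^s(\lambda rK)^{-2s}\le\sum_{s\ge1}(\lambda rK)^{-s}\le\frac{2}{\lambda rK}.$$

Suppose both properties hold. Let $Y\ne Y^*$, and define $d,G,L$ as in (4). The clustering $Y$ has at least one false cluster, so summing the first property over its false clusters gives $G<\tau d$.

Next, cut each true cluster into pieces: its nonempty intersections with the clusters of $Y$, and one singleton for each of its nodes that $Y$ leaves isolated. A true pair is lost exactly when its ends lie in different pieces. Summing the second property over all pieces counts each lost pair twice, so $2L\ge2\tau d$.

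Thus $G<L$, and by (4), $Y$ scores strictly below $Y^*$. $\blacksquare$

## References

[1] Y. Chen and J. Xu. Short paper on statistical-computational tradeoffs in planted models; a preliminary version of *Statistical-computational phase transitions in planted models: the high-dimensional setting*, ICML, 2014. Theorem numbers refer to the short paper.

[2] Y. Chen and J. Xu. Statistical-computational tradeoffs in planted problems and submatrix localization with a growing number of clusters and submatrices. *Journal of Machine Learning Research* 17, 2016. arXiv:1402.1267.

[3] J. Liang, C. Ke and J. Honorio. Information theoretic limits of exact recovery in sub-hypergraph models for community detection. arXiv:2101.12369, 2021.

[4] A. Y. Zhang and H. H. Zhou. Minimax rates of community detection in stochastic block models. *Annals of Statistics* 44, 2016. arXiv:1507.05313.

[5] V. Jog and P.-L. Loh. Information-theoretic bounds for exact recovery in weighted stochastic block models using the Rényi divergence. arXiv:1509.06418, 2015.

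[6] M. Meilă. Local equivalences of distances between clusterings—a geometric perspective. *Machine Learning* 86, 2012.

[7] J. Banks, C. Moore, N. Verzelen, R. Vershynin and J. Xu. Information-theoretic bounds and phase transitions in clustering, sparse PCA, and submatrix localization. arXiv:1607.05222, 2016.

[8] B. Hajek, Y. Wu and J. Xu. Information limits for recovering a hidden community. arXiv:1509.07859, 2015.

[9] S. Friedli and Y. Velenik. *Statistical Mechanics of Lattice Systems*. Cambridge University Press, 2017.
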